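\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\proj}{\Pi_\Omega}
\newcommand{\Ht}{\mathcal H_t}
\DeclareMathOperator{\sd}{sd}
\title{\textbf{Sharp bounds on voter disagreement under electoral feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how dispersed an electorate can be after its voters move
toward an elected policy. In the model of Mukherjee (2026), the
fraction of the way that a voter moves is a bounded Lipschitz function
of distance, and the new variance is bounded through the distance from
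the policy to the farthest voter. We replace that bound by the exact
worst case, in closed form, given the current variance and the
distance from the policy to the voter mean. For a known response, we
also find the exact worst case given the variance and the distribution
of voter distances. Finally, we bound long-run expected variance
without assuming that any round is a contraction. This bound is
optimal over policies that stay within a given distance of the mean,
in dimension at least three, and in dimension two when there are no
shocks. All worst cases range over electorates of any size and over
compact convex policy spaces.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A policy that attracts every voter need not bring the voters closer to
one another. If nearby voters respond strongly and distant voters
respond weakly, the election stretches the electorate. To compare
voting rules by their effect on later elections, we need to know how
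large this effect can be and which feature of the policy controls it.

\citet{mukherjee2026} studies a model in which a voter at distance $d$
from the policy moves a fraction $g(d)$ of the way toward it. The
response $g$ has values in $[\eta_{\min},\eta_{\max}]\subset(0,1)$ and
Lipschitz constant $L$. Voters also receive centered shocks of mean
square at most $\sigma^2$. Theorem~1 of that paper bounds the expected
variance after the election by
\begin{equation}
 (1-\eta_{\min}+LR)^2D+\sigma^2,
 \label{eq:old}
\end{equation}
where $D$ is the current variance and the \emph{winner radius} $R$ is
the largest voter distance from the policy. Its Theorem~2 gives a
factor $q_{\rm occ}$ computed from the distances that voters occupy.
Its Corollary~3 iterates these factors when they stay uniformly below
one. Each factor bounds the stretching of the worst pair of voters.
We ask how much the variance itself can grow.

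We make three contributions. First, we find the exact worst case in
terms of $D$ and the \emph{policy offset} $b$, the distance from the
policy to the voter mean. Let $\eta$ be the midpoint of
$[\eta_{\min},\eta_{\max}]$ and let $\tau$ be half its length. For
$D>0$, Theorem~\ref{thm:main} replaces $1-\eta_{\min}+LR$ by
\begin{equation}
 q(b,D)=
 \begin{cases}
  1-\eta+Lb+\sqrt{\tau^2-L^2D}
     &\text{if }L\sqrt{D(D+b^2)}\le\tau b,\\[0.3em]
  1-\eta+\tau\sqrt{1+b^2/D}&\text{otherwise.}
 \end{cases}
 \label{eq:q}
\end{equation}
This factor is strictly smaller whenever $L>0$, and it remains finite
for discontinuous responses. For every $b$ and $D$, it is attained by
two camps and a suitable response. If only $R$ and $D$ are known,
Theorem~\ref{thm:radius} lowers $R$ in \eqref{eq:old} to
$\max\{R-2\sqrt D,R/2\}$. That bound is optimal when
$\sqrt D\le\min\{R/4,\tau/L\}$.

Second, for a known response, Theorem~\ref{thm:list} gives the exact
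worst case over electorates with a given variance and a given
distribution of distances. The bound is never above
$q_{\rm occ}^2D+\sigma^2$. It allows repulsion, takes one sort to
compute, and can certify a contraction when $q_{\rm occ}>1$.

Third, Theorem~\ref{thm:long} bounds long-run expected variance for
every sequence of policies with offsets at most $B$. It needs no
contraction assumption. Over all responses in the class and all policy
spaces, the bound is optimal in dimension at least three, and in
dimension two without shocks. Without shocks it has a closed form,
which is zero exactly when $LB\le\eta_{\min}$.

Section~\ref{sec:prelim} sets out the notation.
Section~\ref{sec:model} states the model and the bounds, and
Section~\ref{sec:examples} applies them to particular electorates and
policies.

\subsection{Related Work}

\paragraph{Electorates that respond to elections.}
Our model and the treatment of shocks and projection are those of
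\citet{mukherjee2026}. We know of no later improvement of the bounds
in that paper. Other models in which preferences change over time
include the sequential social choice framework of
\citet{ParkesProcaccia2013} and the joint voter and candidate dynamics
of \citet{BorgersEtAl2025}.

\paragraph{The variance of a product.}
The voter update multiplies a vector by a bounded scalar that depends
on it. \citet{Rieffel2012} shows that standard deviation satisfies a
Leibniz inequality. The proof of his Proposition~3.4 contains the
estimate
\begin{equation}
 \sd(XY)\le\norm{X}_\infty\sd(Y)+\sd(X)\,|\E Y|.
 \label{eq:rieffel}
\end{equation}
Applied to the voter update, his argument already allows $b$ in place
of $R$ in \eqref{eq:old}. Lemma~\ref{lem:product} strengthens
\eqref{eq:rieffel} by showing that its two terms compete, and this is
what makes \eqref{eq:q} exact. We use two other classical ideas. The
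sorting step in Theorem~\ref{thm:list} is the greedy solution of the
fractional knapsack problem \citep{Dantzig1957}. The proof of
Theorem~\ref{thm:radius} writes a distribution as a mixture of
two-point distributions with a common mean, a device studied by
\citet{Pinelis2009}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Electorates and policies}
The policy space $\Omega\subset\R^p$ is compact and convex. An
electorate consists of positions $x_1,\ldots,x_n\in\Omega$ with
positive shares $\omega_i$ that sum to one. \citet{mukherjee2026} uses
equal shares. Our upper bounds hold for all shares, and rational
shares can be realized by repeating voters. An election implements a
policy $w\in\Omega$. We place no restriction on the rule that selects
it. A subscript $t$ marks a quantity in round $t$, and a prime marks
its value after one update.

\subsection{Offset, radius and disagreement}
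For a list $y=(y_1,\ldots,y_n)$ of vectors or scalars, put
$\bar y=\sum_i\omega_iy_i$ and
\begin{equation}
 \sd(y)^2=\sum_i\omega_i\norm{y_i-\bar y}^2
   =\frac12\sum_{i,j}\omega_i\omega_j\norm{y_i-y_j}^2 .
 \label{eq:pairs}
\end{equation}
The first expression shows that $\sd$ is a seminorm that vanishes on
constant lists. The second shows that applying an $L$-Lipschitz map to
every entry multiplies $\sd$ by at most $L$. With $d_i=\norm{x_i-w}$,
the policy offset, winner radius and disagreement are
\[
 b=\norm{\bar x-w},\qquad R=\max_id_i,\qquad D=\sd(x)^2 .
\]
Expanding around the mean gives
\begin{equation}
 D+b^2=\sum_i\omega_id_i^2\le R^2 .
 \label{eq:moment}
\end{equation}

\section{Model and Analysis}
\label{sec:model}

We first reduce the problem to the update without shocks. We then
bound that update under three kinds of information about the
electorate, and finally follow it over many rounds.

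\subsection{The voter update}
Once $w$ is chosen, the new positions are
\begin{equation}
 x_i'=\proj\{z_i+\varepsilon_i\},\qquad z_i=x_i+g(d_i)(w-x_i),
 \label{eq:voter}
\end{equation}
where $\proj$ is the nearest-point map onto $\Omega$. Fix
$0<\eta_{\min}<\eta_{\max}<1$ and $0<L\le\infty$. We call
$g:[0,\infty)\to[\eta_{\min},\eta_{\max}]$ \emph{admissible} if it is
$L$-Lipschitz. The value $L=\infty$ imposes no regularity. A response
given on a bounded interval can be extended by a constant, and
constant responses in this range are admissible. Write
\[
 \eta=\frac{\eta_{\max}+\eta_{\min}}2,\qquad
 \tau=\frac{\eta_{\max}-\eta_{\min}}2,\qquad V=\sd(z)^2 .
\]

Let $\Ht$ contain the history through the choice of the current
policy. Throughout, the shocks satisfy $\E[\varepsilon_i\mid\Ht]=0$ and
$\sum_i\omega_i\E[\norm{\varepsilon_i}^2\mid\Ht]\le\sigma^2$. They need
not be independent. Since $\proj$ is 1-Lipschitz,
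$D'\le\sd(z+\varepsilon)^2$. The cross term in this square has
conditional mean zero, so
\begin{equation}
 \E[D'\mid\Ht]\le V+\sigma^2 .
 \label{eq:drift}
\end{equation}
If $D=0$, then $V=0$. If $D>0$, equality holds in \eqref{eq:drift} for
$\varepsilon_i=\xi\sigma(x_i-\bar x)/\sqrt D$, where $\xi$ is a fair
random sign and $\Omega$ is large enough that no point is projected.
A sharp bound on $V$ therefore gives a sharp bound on expected
disagreement. When we say that a bound is attained, we are free to
choose $\Omega$ and the shocks.

\subsection{Policy offset and voter disagreement}
The main step is an inequality for the entrywise product of two lists.

\begin{lemma}[Product inequality]
\label{lem:product}
Let $y$ be a list of vectors and $\phi$ a list of scalars with
$|\phi_i|\le\tau$. Then
\[
 \sd(\phi y)\le\max_{0\le s\le\sd(\phi)}
   \left\{s\norm{\bar y}+\sd(y)\sqrt{\tau^2-s^2}\right\}.
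\]
\end{lemma}

\begin{proof}
The root is real because $\sd(\phi)\le\tau$. If $\sd(y)=0$, the left
side equals $\sd(\phi)\norm{\bar y}$ and the claim holds. We may thus
assume that $\sd(y)$ and $\sd(\phi y)$ are positive. Give lists of
vectors the inner product
$(u,v)=\sum_i\omega_i\langle u_i,v_i\rangle$. Choose a unit vector $e$
with $\bar y=\norm{\bar y}e$, regard it as a constant list, and set
\[
 u=\frac{\phi y-\overline{\phi y}}{\sd(\phi y)},\qquad
 v=\frac{y-\bar y}{\sd(y)} .
\]
The lists $u$ and $v$ have norm one and mean zero. In particular $e$
and $v$ are orthonormal, and
\[
 \sd(\phi y)=(u,\phi y)=\norm{\bar y}\,(\phi u,e)+\sd(y)\,(\phi u,v).
\]
Put $s=|(\phi u,e)|$. Since $u$ has mean zero,
$s=|(u,(\phi-\bar\phi)e)|\le\sd(\phi)$. Bessel's inequality gives
$s^2+(\phi u,v)^2\le(\phi u,\phi u)\le\tau^2$. Substituting into the
last display proves the lemma.
\end{proof}

\begin{theorem}[Exact policy offset bound]
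\label{thm:main}
For the update \eqref{eq:voter} with an admissible response and $D>0$,
the factor \eqref{eq:q} satisfies
\[
 \E[D'\mid\Ht]\le q(b,D)^2D+\sigma^2 .
\]
For every $p\ge1$, $b\ge0$ and $D>0$, the bound is attained by an
admissible response and two point-mass camps on a line. It is also the
supremum over admissible responses and equal-share electorates with
these values of $b$ and $D$.
\end{theorem}

\begin{proof}
Put $y_i=x_i-w$ and $\phi_i=\eta-g(d_i)$. Then $|\phi_i|\le\tau$ and
$z_i-w=(1-\eta)y_i+\phi_iy_i$. The map $x\mapsto g(\norm{x-w})$ is
$L$-Lipschitz, so $\sd(\phi)\le\min\{\tau,L\sqrt D\}$. The triangle
inequality and Lemma~\ref{lem:product}, with $s=\lambda\sqrt D$, give
\begin{equation}
 \sqrt{V/D}\le1-\eta+\max_{0\le\lambda\le\min\{L,\,\tau/\sqrt D\}}J(\lambda),
 \qquad J(\lambda)=\lambda b+\sqrt{\tau^2-\lambda^2D}.
 \label{eq:J}
\end{equation}
The function $J$ is strictly concave on $[0,\tau/\sqrt D]$. Its
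derivative vanishes at $\lambda_0=\tau b/\sqrt{D(D+b^2)}$, where its
value is $\tau\sqrt{1+b^2/D}$. The maximum in \eqref{eq:J} is thus
attained at $\lambda=\min\{L,\lambda_0\}$, and the right side equals
$q(b,D)$. Now apply \eqref{eq:drift}.

If $b=0$, then $q=1-\eta_{\min}$, which two equal camps attain under
$g\equiv\eta_{\min}$. Suppose $b>0$. The maximizer satisfies
$0<\lambda<\tau/\sqrt D$. Define a gap, a share and a radius by
\begin{equation}
 \Delta=\frac{2\tau}{\lambda},\qquad
 \pi=\frac{\tau-\sqrt{\tau^2-\lambda^2D}}{2\tau}\in(0,\tfrac12),\qquad
 r=b-\pi\Delta .
 \label{eq:camps}
\end{equation}
Then $\pi(1-\pi)\Delta^2=D$ and
$\lambda r=J(\lambda)-\tau=J(\lambda)-J(0)>0$. On a ray from $w$, put
share $1-\pi$ at distance $r$ and share $\pi$ at distance $r+\Delta$.
This electorate has offset $b$ and disagreement $D$. Let $g$ equal
$\eta_{\max}$ up to $r$, equal $\eta_{\min}$ beyond $r+\Delta$, and be
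linear in between. Its Lipschitz constant is $\lambda\le L$. The new
gap is
\[
 (1-\eta_{\min})(r+\Delta)-(1-\eta_{\max})r
  =\Delta(1-\eta+\tau+\lambda r)=\Delta\,q(b,D).
\]
Hence $V=q(b,D)^2D$.

For equal shares, let rational numbers $\tilde\pi$ increase to $\pi$.
Repeat the construction with
$\tilde\Delta=\sqrt{D/(\tilde\pi(1-\tilde\pi))}\ge\Delta$ and
$\tilde r=b-\tilde\pi\tilde\Delta\ge r$. The values of $b$ and $D$ are
unchanged, the response remains admissible, and $V$ converges to
$q(b,D)^2D$.
\end{proof}

For finite $L$, equations \eqref{eq:J} and \eqref{eq:moment} give
\[
 q(b,D)\le1-\eta_{\min}+Lb
   \le1-\eta_{\min}+L\sqrt{R^2-D}<1-\eta_{\min}+LR .
\]
Theorem~\ref{thm:main} therefore strictly improves \eqref{eq:old} at
every electorate with $D>0$. The first inequality is strict when
$b>0$, so the theorem then also improves the factor obtained from
\eqref{eq:rieffel}. For $L=\infty$ the proof uses only the range of
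the response. The upper bound then holds even if each voter has a
separate coefficient in $[\eta_{\min},\eta_{\max}]$.

\subsubsection{The exact bound from the voter distances}
Suppose now that we know the response and the distances, but not the
directions from the policy to the voters. Following
\citet{mukherjee2026}, we allow an anchor $m$ and coefficients of
either sign,
\begin{equation}
 z_i=x_i+a(m-x_i)+\gamma(d_i)(w-x_i).
 \label{eq:anchored}
\end{equation}
Here $a$, $m$ and the real function $\gamma$ are determined by $\Ht$,
so \eqref{eq:drift} still applies. By \eqref{eq:moment}, the distances,
their shares and $D$ determine $b$. Put $k_i=1-a-\gamma(d_i)$ and
\begin{equation}
 \psi=\max\Bigl\{0,\ \max_j\Bigl(|k_j|\,b-\sum_i\omega_id_i|k_i-k_j|\Bigr)\Bigr\},
 \qquad U=\sum_i\omega_ik_i^2d_i^2-\psi^2 .
 \label{eq:U}
\end{equation}

\begin{theorem}[Exact bound from the distances]
\label{thm:list}
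For the update \eqref{eq:anchored}, we have $V\le U$ and hence
$\E[D'\mid\Ht]\le U+\sigma^2$. Some electorate on a line through $w$,
possibly with unequal shares, has the same distribution of distances,
the same disagreement $D$, and $V=U$.
\end{theorem}

\begin{proof}
With $y_i=x_i-w$ we have $z_i=w+a(m-w)+k_iy_i$. Thus
\[
 V=\sum_i\omega_ik_i^2d_i^2-\Bigl\lVert\sum_i\omega_ik_iy_i\Bigr\rVert^2 .
\]
For each $j$, the last vector equals
$k_j\bar y+\sum_i\omega_i(k_i-k_j)y_i$. By the triangle inequality its
norm is at least $\psi$. This proves $V\le U$.

For equality, consider the convex set and linear function
\[
 T=\Bigl\{\theta\in[-1,1]^n:\sum_i\omega_id_i\theta_i=b\Bigr\},\qquad
 \ell(\theta)=\sum_i\omega_ik_id_i\theta_i .
\]
Order the voters so that $k_1\le\cdots\le k_n$. Start with every
$\theta_i=-1$ and raise the coordinates continuously to $1$, one at a
time in that order. Since $0\le b\le\sum_i\omega_id_i$, we reach a
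point of $T$. For some $j$ this point has $\theta_i=1$ for $i<j$ and
$\theta_i=-1$ for $i>j$. Therefore
\[
 \ell(\theta)=k_jb+\sum_i\omega_id_i(k_i-k_j)\theta_i
    =k_jb-\sum_i\omega_id_i|k_i-k_j|\le\psi .
\]
Raising the coordinates in the reverse order gives a point of $T$
where $\ell$ equals
$k_{j'}b+\sum_i\omega_id_i|k_i-k_{j'}|\ge-\psi$ for some $j'$. Since
$\ell(T)$ is an interval, some $\theta\in T$ has
$|\ell(\theta)|\le\psi$.

Fix a unit vector $e$. Replace voter $i$ by voters at $w\pm d_ie$ with
shares $\omega_i(1\pm\theta_i)/2$, omitting zero shares. This
preserves the distribution of distances and the offset, and hence $D$.
The new electorate has
$V=\sum_i\omega_ik_i^2d_i^2-\ell(\theta)^2\ge U$. Its value of $U$ is
unchanged, so the first part gives equality.
\end{proof}

After sorting the $k_i$, running sums evaluate \eqref{eq:U} in linear
time. Theorem~2 of \citet{mukherjee2026} identifies $q_{\rm occ}$ as
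the Lipschitz constant of the map $x_i\mapsto z_i$ on the union of the
occupied spheres about $w$. Our extremal electorate lies on those
spheres, so \eqref{eq:pairs} gives
\[
 U\le q_{\rm occ}^2D .
\]

When $p\ge2$ and shares are equal, the bound is nearly attained
without splitting any voter. Replace $\theta$ by an extreme point of
$\{\theta'\in T:\ell(\theta')=\ell(\theta)\}$. At most two of its
coordinates lie in $(-1,1)$. Take a unit vector $e'$ perpendicular to
$e$ and put voter $i$ at $w+d_i(\theta_ie+\sqrt{1-\theta_i^2}\,e')$.
At most two voters contribute to the means in direction $e'$. This
electorate therefore has disagreement in $[D-4R^2/n^2,D]$ and
satisfies $V\ge U-4\max_i(k_id_i)^2/n^2$.

\subsubsection{A bound using the winner radius alone}
We can also improve \eqref{eq:old} using only the quantities that
appear in it.

\begin{theorem}[Improved winner radius bound]
\label{thm:radius}
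For the update \eqref{eq:voter} with an admissible response and
$L<\infty$,
\[
 \E[D'\mid\Ht]\le
  \Bigl(1-\eta_{\min}+L\max\{R-2\sqrt D,\ R/2\}\Bigr)^2D+\sigma^2 .
\]
If $0<\sqrt D\le\min\{R/4,\tau/L\}$, the bound is attained by two equal
camps and an admissible response.
\end{theorem}

The proof uses Theorem~\ref{thm:list} to move the electorate onto a
line and then decomposes it into pairs of camps. It is given in
Appendix~\ref{app:radius}.

\subsection{Disagreement over many rounds}
The factor $q(b,D)$ can exceed one, but it falls below one when $D$ is
large relative to $b^2$. This limits disagreement along any path. Fix
$B>0$, put $F(v)=q(B,v)^2v$ for $v>0$, and extend $F$ continuously to
zero. Define
\[
 v_\star=\inf\{v>0:F(v)+\sigma^2\le v\}.
\]
Appendix~\ref{app:shape} verifies the following properties.

\begin{lemma}
\label{lem:shape}
The function $F$ is continuous, concave and nondecreasing on
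$[0,\infty)$, and $v_\star$ is finite. We have $F(v)+\sigma^2>v$ for
$0<v<v_\star$ and $F(v)+\sigma^2<v$ for $v>v_\star$.
\end{lemma}

\begin{theorem}[Exact long-run disagreement]
\label{thm:long}
Suppose voters follow \eqref{eq:voter} with an admissible response,
and $b_t\le B$ almost surely in every round. Let $v_0=\E[D_0]$ and
$v_{t+1}=F(v_t)+\sigma^2$. Then
\[
 \E[D_t]\le v_t\quad\text{for all }t,\qquad
 \limsup_{t\to\infty}\E[D_t]\le v_\star .
\]
Suppose also that $p\ge3$, or that $p=2$ and $\sigma=0$. For every
$0<v<v_\star$, there is such a process, on a suitable ball $\Omega$ and
with equal shares, in which $D_t$ equals the same constant greater
than $v$ in every round.
\end{theorem}

\begin{proof}
By \eqref{eq:J}, the factor $q$ is nondecreasing in $b$.
Theorem~\ref{thm:main} and Jensen's inequality give
$\E[D_{t+1}]\le F(\E[D_t])+\sigma^2$. Since $F$ is nondecreasing,
induction gives $\E[D_t]\le v_t$. Now start the same recursion at a
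point above both $v_0$ and $v_\star$. By Lemma~\ref{lem:shape} the
resulting sequence is nonincreasing and dominates $v_t$. Its limit is
a fixed point, which cannot exceed $v_\star$.

For the lower bound we construct two camps that every round moves to a
congruent position. Choose $v'\in(v,v_\star)$ and take the camps and
response from \eqref{eq:camps} for offset $B$ and disagreement $v'$.
Place the policy at the origin. Write $r_1=r$ and $r_2=r+\Delta$ for
the radii, and put $k_i=1-g(r_i)\in(0,1)$. Lemma~\ref{lem:shape} gives
$D-V<\sigma^2$. Lower $\pi$ slightly to a rational number, keeping the
radii and response fixed. We still have $b\le B$, $D>v$ and
$D-V<\sigma^2$.

Next turn one camp about the policy. Write $x_1,x_2$ for the camp
positions and $c$ for the cosine of the angle between them. Then
\begin{align*}
 D&=\pi(1-\pi)\,(r_1^2+r_2^2-2c\,r_1r_2),\\
 V&=\pi(1-\pi)\,(k_1^2r_1^2+k_2^2r_2^2-2c\,k_1k_2r_1r_2).
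\end{align*}
Lowering $c$ raises $D$ and, by \eqref{eq:moment}, lowers $b$. The
difference $D-V$ is affine in $c$. It is less than $\sigma^2$ at $c=1$
and positive at $c=-1$. We can therefore fix $c\in(-1,1)$ with
$0\le D-V\le\sigma^2$. The vectors $x_1,x_2$ are now linearly
independent.

Let $\nu$ be a unit normal to their span, let $\xi$ be a fair random
sign, and define $\rho\ge0$ by $\pi(1-\pi)\rho^2=D-V$. Give the camps
the shocks
\[
 \varepsilon_1=-\xi\pi\rho\,\nu,\qquad
 \varepsilon_2=\xi(1-\pi)\rho\,\nu .
\]
If $\sigma=0$, then $\rho=0$ and no normal is needed. The shocks have
mean zero and mean square $D-V\le\sigma^2$. For either sign, the
points $x_i'=z_i+\varepsilon_i$ satisfy
\[
 \norm{x_1'-x_2'}^2=\norm{z_1-z_2}^2+\rho^2=\norm{x_1-x_2}^2 .
\]

It remains to keep the path in a fixed ball. The vectors
$x_i-z_i=g(r_i)x_i$ are linearly independent. Hence some point $o$ in
their span solves
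\[
 2\langle x_i-z_i,o\rangle
   =\norm{x_i}^2-\norm{z_i}^2-\norm{\varepsilon_i}^2,\qquad i=1,2.
\]
The point $o$ does not depend on $\xi$. Since $\varepsilon_i$ is
perpendicular to $z_i-o$, these equations say that
$\norm{x_i'-o}=\norm{x_i-o}$. The triangles $(o,x_1,x_2)$ and
$(o,x_1',x_2')$ thus have equal corresponding sides. An isometry of
$\R^p$ fixes $o$ and sends each $x_i$ to $x_i'$. Take the image of $w$
as the next policy.

The new camps and policy, together with $o$, are congruent to the old
ones. We repeat the step with a fresh sign in each round. All camps
and policies keep their distances from $o$. They stay in one ball,
which we take as $\Omega$, and no point is ever projected. In every
round $b_t\le B$ and $D_t=D>v$.
\end{proof}

The upper bound always applies with $B=\operatorname{diam}(\Omega)$.
By contrast, Corollary~3 of \citet{mukherjee2026} requires every
one-round factor to be at most a constant below one. Without shocks we
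can solve for $v_\star$. Let $H=\eta_{\min}\eta_{\max}/\eta$ be the
harmonic mean of $\eta_{\min}$ and $\eta_{\max}$.

\begin{corollary}[Threshold for consensus]
\label{cor:threshold}
If $\sigma=0$, then
\[
 v_\star=
 \begin{cases}
  0&\text{if }LB\le\eta_{\min},\\[0.3em]
  (LB-\eta_{\min})(\eta_{\max}-LB)/L^2&\text{if }\eta_{\min}<LB\le H,\\[0.3em]
  \dfrac{(\eta_{\max}-\eta_{\min})^2}{4\eta_{\min}\eta_{\max}}\,B^2
     &\text{if }LB>H.
 \end{cases}
\]
For $p\ge2$, expected disagreement tends to zero in every noiseless
process covered by Theorem~\ref{thm:long} if and only if
$LB\le\eta_{\min}$.
\end{corollary}

\begin{proof}
In the first case $q(B,v)\le1-\eta_{\min}+LB\le1$ for every $v>0$, so
$v_\star=0$. In the other cases the displayed value $v$ is positive.
By Lemma~\ref{lem:shape} it suffices to check that $q(B,v)=1$. We use
$\eta^2-\tau^2=\eta_{\min}\eta_{\max}=\eta H$.

In the second case $L^2v=\tau^2-(\eta-LB)^2$ and $LB\le H<\eta$. Thus
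$\sqrt{\tau^2-L^2v}=\eta-LB$, and the first formula in \eqref{eq:q}
equals one. Its condition is equivalent to
$Lv\le B\sqrt{\tau^2-L^2v}$. After multiplication by $L$, this becomes
$\tau^2\le\eta(\eta-LB)$, which is $LB\le H$.

In the third case $v=\tau^2B^2/(\eta^2-\tau^2)$, so the second formula
in \eqref{eq:q} equals one. It applies because
$L\sqrt{v(v+B^2)}=\tau LB^2/H>\tau B$. The last assertion follows from
the two parts of Theorem~\ref{thm:long}.
\end{proof}

Once $LB$ exceeds $H$, steeper responses do not raise the worst
long-run level. The coefficient of $B^2$ is then one less than the
constant in Kantorovich's inequality for the interval
$[\eta_{\min},\eta_{\max}]$.

\section{Examples}
\label{sec:examples}

We evaluate the bounds on two responses from \citet{mukherjee2026} and
then compare three ways of choosing a policy. There are no shocks in
this section.

\subsection{A steep response need not give a large factor}
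One example in that paper has $w=0$, voters at $0$ and $1$, and a
response with range $[0.1,0.9]$ and Lipschitz constant $8$. The factor
in \eqref{eq:old} is $8.9$. Here $b=1/2$ and $D=1/4$, so
Theorem~\ref{thm:main} gives $0.5+0.4\sqrt2<1.07$. This value uses
only the range and Lipschitz constant of the response.

\subsection{Variance can fall while a pair of voters separates}
The Sorting pressure response of that paper has $k_i=0.955+0.125d_i$
for $0.12\le d_i\le1$. Put three voters with equal shares at $w+0.2$,
$w+0.3$ and $w-0.3$. The first two move apart, and
$q_{\rm occ}=1.0175$ does not decide whether variance falls. We have
$D=31/450$, $b=1/15$ and $\psi=0.196/3$. Theorem~\ref{thm:list} gives
$D'\le U<0.982D$ from the distances and $D$ alone.

\subsection{Central policies have guarantees that coverage lacks}
Take $L=\infty$. A policy at the voter mean has $b=0$ and factor
$1-\eta_{\min}$. A policy at a coordinatewise median has
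$b\le\sqrt D$, because in each coordinate a median is within one
standard deviation of the mean \citep{HotellingSolomons1932}. Its
factor is at most $1-\eta+\tau\sqrt2$. This is below one whenever
$\eta_{\max}/\eta_{\min}<3+2\sqrt2$.

The coverage policy, which minimizes $R$, has no such guarantee. Start
with the camps in \eqref{eq:camps} and add a voter of small share at
the reflection of the far camp through $w$. Then $w$ minimizes the
winner radius. As the added share tends to zero, $V/D$ tends to
$q(b,D)^2$, which is unbounded as $b^2/D$ grows.

\section{Conclusion}

For responses with a given range and Lipschitz bound, the worst
disagreement after an election is an explicit function of the current
disagreement and the policy offset. When the response is known, the
distribution of distances gives a second exact bound. Iterating the
first bound gives the worst long-run level in dimension at least
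three, and in dimension two without shocks.

We have not determined the best bound in terms of $R$ and $D$ outside
the range in Theorem~\ref{thm:radius}. We also do not claim that the
sequence $v_t$ is optimal from every starting value, or that $v_\star$
is optimal within a prescribed policy space.

\appendix

\section{Decomposing an electorate into pairs of camps}
\label{app:radius}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Write $\beta=1-\eta_{\min}$. The quantity $V$ does not involve
$\Omega$. By Theorem~\ref{thm:list} with $a=0$ and $\gamma=g$, we can
move the electorate onto a line through $w$, keeping $D$ and $R$
fixed and not lowering $V$. Take $w=0$, so that every position lies in
$[-R,R]$.

First consider two camps at $y,y'\in[-R,R]$ with $|y|\le|y'|$. Let
$\Delta$ be their gap and $s$ their standard deviation, so that
$2s\le\Delta$. If $yy'\le0$, the new gap is at most $\beta\Delta$.
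Otherwise $|y|\le R-\Delta\le R-2s$, and the new gap is
\[
 \bigl|(1-g(|y'|))(y'-y)+(g(|y|)-g(|y'|))\,y\bigr|
   \le\Delta(\beta+L|y|).
\]
In both cases the new variance is at most
$W(s)=s^2(\beta+L\max\{R-2s,0\})^2$. This bound also holds for a single
camp.

We next bound $W$ by an affine function of $s^2$. Put
\[
 s_0=\min\{\sqrt D,R/4\},\qquad q_0=\beta+L(R-2s_0),\qquad
 A=q_0(q_0-2Ls_0).
\]
Then $A\ge\beta^2$ and $q_0\ge LR/2$. We claim that
\begin{equation}
 W(s)\le As^2+2Lq_0s_0^3\qquad\text{for all }s\ge0 .
 \label{eq:tangent}
\end{equation}
For $s\ge R/2$ this follows from $A\ge\beta^2$. For $s\le R/2$ we have
$W(s)=s^2(q_0-2L(s-s_0))^2$. Expansion shows that the right side of
\eqref{eq:tangent} minus the left side is
\[
 2L(s-s_0)^2\bigl[2s(q_0-Ls)+q_0s_0\bigr]\ge0 .
\]

Now hold the positions fixed and consider the polytope of probability
vectors $\omega'$ with $\sum_i\omega_i'z_i=\bar z$. It is defined by
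nonnegativity and two equations, so each vertex has at most two
positive entries. Write $\omega$ as a convex combination of vertices
with coefficients $\alpha_j$. Let $D_j$ and $V_j$ be the variances of
$x$ and $z$ under vertex $j$. All vertices give $z$ the same mean, so
$V=\sum_j\alpha_jV_j$. The law of total variance gives
$\sum_j\alpha_jD_j\le D$. Using $V_j\le W(\sqrt{D_j})$,
\eqref{eq:tangent} and $s_0^2\le D$, we obtain
\[
 V\le AD+2Lq_0s_0^3\le(A+2Lq_0s_0)D=q_0^2D .
\]
The upper bound follows from \eqref{eq:drift}.

For equality, put equal camps at $R-2\sqrt D$ and $R$. Let $g$ fall
linearly from $\eta_{\min}+2L\sqrt D$ to $\eta_{\min}$ between these
distances and be constant on either side. The response is admissible
because $L\sqrt D\le\tau$. It multiplies the gap by
$\beta+L(R-2\sqrt D)$, which equals $q_0$ because $\sqrt D\le R/4$.
\end{proof}

\section{Concavity of the one-round bound}
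\label{app:shape}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Put $C=1-\eta+LB$ and $\zeta(v)=\sqrt{\tau^2-L^2v}$ when $L$ is finite.
The two cases of \eqref{eq:q} give
\begin{align*}
 F_1(v)&=v(C^2+\tau^2-L^2v)+2Cv\,\zeta(v),\\
 F_2(v)&=(1-\eta)^2v+\tau^2(v+B^2)+2\tau(1-\eta)\sqrt{v(v+B^2)} .
\end{align*}
The function $F_2$ is concave on $[0,\infty)$ because the geometric
mean is concave. If $L=\infty$, then $F=F_2$.

If $L<\infty$, let $\hat v>0$ solve
$L^2\hat v(\hat v+B^2)=\tau^2B^2$. Then $F=F_1$ on $[0,\hat v]$ and
$F=F_2$ beyond $\hat v$. Since $L^2\hat v<\tau^2$, the function $\zeta$
is smooth, decreasing and concave on $[0,\hat v]$. Thus
$(v\zeta)''=2\zeta'+v\zeta''\le0$, and $F_1$ is concave there. The
function $F_2$ comes from dropping the constraint $\lambda\le L$ in
\eqref{eq:J}. Hence $F_1\le F_2$ on $[0,\hat v]$, with equality at
$\hat v$, where $\lambda_0=L$. This gives
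$F_1'(\hat v)\ge F_2'(\hat v)$, so $F$ is continuous and concave. In
both cases $F$ is nondecreasing, since it is nonnegative and concave
on $[0,\infty)$.

Finally, the maximizer in \eqref{eq:J} is positive because $B>0$. If
we lower $v$, it remains feasible and gives a strictly larger value.
Thus $q(B,v)$ is strictly decreasing in $v$. The function
\[
 \frac{F(v)+\sigma^2}{v}=q(B,v)^2+\frac{\sigma^2}{v}
\]
is therefore continuous and strictly decreasing on $(0,\infty)$. Its
limit at infinity is $(1-\eta_{\min})^2<1$. The assertions about
$v_\star$ follow.
\end{proof}

\end{document}
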